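\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Rates for Computing Inverses of Stieltjes Transforms from Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverses of the Stieltjes transform of a probability measure are often computed from finitely many moments or orthogonal polynomial coefficients. We determine how accurate this can be, in the worst case over measures on $[-1,1]$ and over the value being inverted. The error is the Hausdorff distance between sets of inverses, with the interval adjoined to each. The largest error compatible with $m$ common moments is $\sqrt{\pi/m}+O(m^{-1}\log m)$. If both transforms take each value at most $N$ times, it is of order $\min(N/m,m^{-1/2})$, and this order is attained by densities with at most $N$ local maxima. We also construct a density, smooth apart from square-root edges, whose truncated Chebyshev expansions have spurious inverses at distance of order $m^{-1/2}$ from the support for infinitely many $m$.
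\end{abstract}

\section{Introduction}

Let $\PP$ be the set of Borel probability measures on $I=[-1,1]$. The Stieltjes transform of $\mu\in\PP$ is
\[
G_\mu(z)=\int_I\frac{1}{z-x}\dd\mu(x),\qquad z\in\C\setminus I,
\]
and the \emph{inverses} of $\zeta\in\C$ are the solutions $z\in\C\setminus I$ of $G_\mu(z)=\zeta$. They are the input to numerical methods for free convolution~\cite{ON,CY}.

Chen and Olver~\cite{CO} bound the number of inverses by half the number of times that a horizontal line can meet the graph of the density, under mild regularity assumptions. To compute the inverses they truncate an orthogonal polynomial expansion of the density and apply a contour integral root finder. Their Theorem~5.6 shows that a \emph{fixed} inverse of multiplicity $k$ moves by $O(\delta^{1/k})$ when the density changes by $\delta$ in $L^1$. The constant depends on the measure and on the inverse, and the estimate does not exclude new inverses appearing elsewhere. It therefore does not say how many coefficients are needed to find \emph{all} inverses to a given accuracy.

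Two known results suggest different answers. On the one hand, $m$ moments determine a measure on $I$ to within $O(1/m)$ in Wasserstein distance~\cite{KV}. On the other hand, the inverses are eigenvalues of a non-self-adjoint rank-one perturbation of multiplication by $x$ on $L^2(\mu)$. General perturbation theory for trace class operators, or operators with trace class imaginary part, gives exponentially large resolvent bounds and logarithmic bounds on spectral variation~\cite{GK,Gil,BG}. The constants involve the size of the imaginary part, here $|\im(1/\zeta)|$. We are not aware of an earlier optimal uniform rate for inverses of Stieltjes transforms.

This paper finds the optimal rates. Since inverses can be created and absorbed at $I$, we compare the compact sets
\[
Z_\mu(\zeta)=I\cup\{z\in\C\setminus I:G_\mu(z)=\zeta\}
\]
in the Hausdorff distance $d_H$, and put $D(\mu,\nu)=\sup_{\zeta\in\C}d_H(Z_\mu(\zeta),Z_\nu(\zeta))$. Two measures \emph{share $m$ moments} if their moments of orders $0,\dots,m-1$ agree. We prove the following for $\mu,\nu\in\PP$ and large $m$.
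\begin{itemize}
\item The supremum of $D(\mu,\nu)$ over pairs sharing $m$ moments is $\sqrt{\pi/m}+O(m^{-1}\log m)$ (Theorem~\ref{thm:moments}). No method using only these moments has worst-case error below half of this.
\item If each value has at most $N$ inverses under both transforms, the supremum is of order $\min(N/m,m^{-1/2})$, with absolute constants (Theorem~\ref{thm:valence}). The examples have at most $N$ local maxima, so the line test of~\cite{CO} governs the accuracy of the inverses as well as their number.
\item The supremum over pairs with $\|\mu-\nu\|\le\delta$ in total variation norm is asymptotic to $\pi/\log(1/\delta)$ as $\delta\to0$ (Theorem~\ref{thm:tv}). Hence no H\"older estimate holds uniformly.
\item For every $b<\sqrt\pi$ there are a fixed density, smooth apart from square-root edges, and a value with no inverses, such that infinitely many $m$-term Chebyshev truncations have an inverse at distance greater than $b/\sqrt m$ from $I$ (Theorem~\ref{thm:spurious}).
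\end{itemize}

Section~\ref{sec:prelim} transfers the problem to the unit disc. In Section~\ref{sec:bounds} we prove an inequality for the inverses of an arbitrary measure, which is the source of the constant $\pi$. Section~\ref{sec:upper} contains the upper bounds on the error, and Section~\ref{sec:lower} constructs the examples that match them.

\begin{remark}
For measures on $[a,b]$ all distances are multiplied by $(b-a)/2$. The support may be disconnected, but real solutions in its gaps then lie in $I$ and are not seen by $D$. Nor does $D$ record multiplicities.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

We write $\C^\pm$ for the open half-planes. The Joukowski map $J(w)=\frac12(w+w^{-1})$ takes the punctured unit disc $\D\setminus\{0\}$ conformally onto $\C\setminus I$. It satisfies
\begin{equation}\label{eq:J}
\dist(J(w),I)\le |w|^{-1}-1,\qquad 1+|J(w)|\le 2|w|^{-1},
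\end{equation}
where the first bound follows by integrating $|J'(w)|\le|w|^{-2}$ along a radius. The generating functions of the Chebyshev polynomials give
\begin{equation}\label{eq:gen}
\frac1{J(w)-x}=2\sum_{n\ge1}U_{n-1}(x)w^n=\frac{2w}{1-w^2}\Big(1+2\sum_{n\ge1}T_n(x)w^n\Big).
\end{equation}
Thus $G_\mu(J(w))=\sum_{n\ge1}a_nw^n$ with $a_n=2\int U_{n-1}\dd\mu$. Two measures share $m$ moments exactly when their coefficients $a_1,\dots,a_m$ agree.

All the examples in Section~\ref{sec:lower} belong to the following class.

\begin{definition}[Smooth square-root measure]
A measure $\mu\in\PP$ is a \emph{smooth square-root measure} if it has a density $\rho(x)=\varphi(x)\sqrt{1-x^2}$ with $\varphi\in C^\infty(I)$ and $\varphi>0$ on $I$.
\end{definition}

\begin{lemma}\label{lem:dictionary}
Let $f(w)=\sum_{n\ge1}a_nw^n$ have real coefficients that decay faster than every power of $n$, with $a_1=2$. Suppose that $\im f(e^{\I\theta})\ge c\sin\theta$ on $[0,\pi]$ for some $c>0$. Then $f=G_\mu\circ J$ for a smooth square-root measure $\mu$, whose density satisfies $\pi\rho(\cos\theta)=\im f(e^{\I\theta})$.
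\end{lemma}
\begin{proof}
Take $\varphi=\pi^{-1}\sum a_nU_{n-1}$. The series converges in $C^\infty(I)$, and $\pi\varphi(\cos\theta)\sin\theta=\sum a_n\sin n\theta$, so $\varphi\ge c/\pi$. Orthogonality and \eqref{eq:gen} show that the mass is $a_1/2=1$ and that $G_\mu\circ J=f$.
\end{proof}

Our functions $f$ will be odd. Then $\im f(e^{\I\theta})$ is symmetric about $\theta=\pi/2$, and positivity need only be checked on $[0,\pi/2]$.

An analytic function is \emph{$N$-valent} if it takes every value at most $N$ times, counted with multiplicity. If $G_\mu$ is $N$-valent on $\C\setminus I$, then $G_\mu\circ J$ is $N$-valent on all of $\D$ by the open mapping theorem. We use the following case of the theorem of Chen and Olver.

\begin{theorem}[{\cite[Theorem 3.7]{CO}}]\label{thm:CO}
Let $\mu\in\PP$ have a density $\rho\in W^{1,p}(\R)$ for some $1<p<\infty$. If each level set $\{\rho=y\}$ with $y>0$ has at most $2N$ connected components, then $G_\mu$ is $N$-valent.
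\end{theorem}

In particular, this applies to smooth square-root measures whose densities have at most $N$ local maxima.

\begin{definition}[Worst-case errors]
Let $E(m)$ be the supremum of $D(\mu,\nu)$ over $\mu,\nu\in\PP$ sharing $m$ moments. Let $E(m,N)$ be the same supremum restricted to pairs for which $G_\mu$ and $G_\nu$ are $N$-valent on $\C\setminus I$. Let $\Omega(\delta)$ be the supremum over $\mu,\nu\in\PP$ with $\|\mu-\nu\|\le\delta$. Here $\|\cdot\|$ is the total variation norm, which is the $L^1$ norm for densities.
\end{definition}

\section{Bounds on inverses for arbitrary measures}\label{sec:bounds}

For $z=x+\I y\in\C^+$, the harmonic measure of $\R\setminus I$ is
\[
\omega(z)=\frac1\pi\int_{|t|>1}\frac{y}{|z-t|^2}\dd t=1-\frac1\pi\arg\frac{z-1}{z+1}.
\]
For fixed $y$ it is smallest at $x=0$, so $\omega(z)\ge\frac2\pi\arctan y$.

In the next lemma, \eqref{eq:trace} is a form of the classical trace identity for dissipative operators~\cite{GK}. The inequality \eqref{eq:sum} comes from the argument of L\"owner's lemma on boundary arcs, with all zeros retained.

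\begin{lemma}\label{lem:sum}
Let $\mu\in\PP$ and $\zeta\in\C^-$. List the inverses of $\zeta$ with multiplicity as $z_j=x_j+\I y_j\in\C^+$, and put $S=(G_\mu-\zeta)/(G_\mu-\bar\zeta)$. There is a finite positive measure $\sigma$ on $I$ such that
\begin{equation}\label{eq:riesz}
u(z):=-\log|S(z)|=\sum_j\log\Big|\frac{z-\bar z_j}{z-z_j}\Big|+\int_I\frac{\im z}{|z-t|^2}\dd\sigma(t),\qquad z\in\C^+.
\end{equation}
Moreover,
\begin{gather}
2\sum_jy_j+\sigma(I)=\frac{2|\im\zeta|}{|\zeta|^2},\label{eq:trace}\\
\sum_j\omega(z_j)+\frac1\pi\int_I\frac{\dd\sigma(t)}{1-t^2}\le1,\label{eq:sum}
\end{gather}
and consequently
\begin{equation}\label{eq:pi}
2\sum_j\arctan y_j+\sigma(I)\le\pi.
\end{equation}
\end{lemma}
\begin{proof}
Since $G_\mu$ maps $\C^+$ into $\C^-$, we have $|S|<1$ on $\C^+$. After removing the Blaschke product of its zeros, we can represent the remaining non-negative harmonic function as a Poisson integral~\cite[Chapters I and II]{Garnett}. The function $S$ is analytic and of modulus one on $\R\setminus I$ and at infinity. The representing measure is therefore carried by $I$, which gives \eqref{eq:riesz}. The $z_j$ are bounded and accumulate only on $I$, and $\sum y_j<\infty$.

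As $y\to\infty$, the expansion $G_\mu(\I y)=1/(\I y)+O(y^{-2})$ gives $y\,u(\I y)\to2\im(1/\zeta)$. The same limit in \eqref{eq:riesz} gives \eqref{eq:trace}.

For real $|x|>1$, the Cauchy--Riemann equations give
\[
\frac{\mathrm d}{\mathrm dx}\arg S(x)=\partial_yu(x)=\sum_j\frac{2y_j}{|x-z_j|^2}+\int_I\frac{\dd\sigma(t)}{(x-t)^2}.
\]
Now $G_\mu$ is strictly decreasing on each component of $\R\setminus I$ and has opposite signs on the two components. Hence $S$ maps $\R\setminus I$ injectively into the unit circle, and the integral of the last display over $|x|>1$ is at most $2\pi$. This is \eqref{eq:sum}, and \eqref{eq:pi} follows from the lower bound for $\omega$.
\end{proof}

For finitely many inverses there is no further restriction. This gives the optimal count, independent of the density, in the region outside an ellipse that is searched by the algorithm of~\cite{CO}.

\begin{proposition}\label{prop:count}
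Let $n\ge1$. Points $z_1,\dots,z_n\in\C^+$ form the complete list of inverses of some $\zeta$ for some $\mu\in\PP$ if and only if $\sum_j\omega(z_j)\le1$. For $0<r<1$, the largest possible number of inverses $J(w)$ with $|w|\le r$ is
\[
\Big\lfloor\frac{\pi}{\pi-4\arctan r}\Big\rfloor .
\]
\end{proposition}
\begin{proof}
Necessity is \eqref{eq:sum}. Conversely, let $B(z)=\prod_j(z-z_j)/(z-\bar z_j)$. Its argument increases by $2\pi\sum\omega(z_j)\le2\pi$ along the open arc $(\R\cup\{\infty\})\setminus I$, so $B$ omits some unimodular value $\xi$ there. The real rational function $-\I(\xi+B)/(\xi-B)$ maps $\C^+$ into $\C^-$ and has all its poles in $I$. It therefore equals $\alpha+\beta G_\mu$ with $\alpha\in\R$, $\beta>0$ and $\mu\in\PP$. It takes the value $-\I$ exactly at the $z_j$.

For $J(w)\in\C^+$ we have $\omega(J(w))=1-\frac2\pi|\arg\frac{1+w}{1-w}|$. Its minimum on $|w|\le r$ is $1-\frac4\pi\arctan r$, attained at $w=-\I r$. The count follows by conjugation symmetry, since a real $\zeta$ has at most one inverse.
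\end{proof}

\begin{remark}
The functions $\frac12G_\mu\circ J$ are the \emph{typically real} functions. Goodman~\cite{Goodman73} studied their common domain of univalence and raised the question of their common domain of $k$-valence. By \eqref{eq:sum} and Proposition~\ref{prop:count}, the largest such domain is the lens $|\arg\frac{1+w}{1-w}|<\frac{\pi k}{2(k+1)}$.
\end{remark}

Our main use of Lemma~\ref{lem:sum} is to show that a point with a small residual is close to $Z_\mu(\zeta)$, with constants independent of $\mu$ and $\zeta$.

\begin{proposition}[Lower bound on the residual]\label{prop:residual}
Let $\mu\in\PP$, let $z,\zeta\in\C$, and suppose $0<d\le\min\{1,\dist(z,Z_\mu(\zeta))\}$. Then
\[
|G_\mu(z)-\zeta|\ge\frac{d^3e^{-\pi/d}}{4(1+|z|)^4}.
\]
\end{proposition}
\begin{proof}
For any $d'<d$, the hypothesis holds with $d'$ for all pairs close to $(z,\zeta)$. By continuity we may therefore assume that $z$ and $\zeta$ are not real, and by conjugation that $\zeta\in\C^-$. Put $L=1+|z|$ and $y=|\im z|$.

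Let $v$ be the unit vector pointing to $z$ from the nearest point of $I$. Then $\re\big(v/(z-x)\big)\ge d/L^2$ for $x\in I$, so $|G_\mu(z)|\ge d/L^2$. The claim follows if $|\zeta|\le d/(2L^2)$, and we assume from now on that $|\zeta|>d/(2L^2)$.

Let $z_+$ be whichever of $z,\bar z$ lies in $\C^+$. In either case $|z_+-\bar z_j|\ge|z-z_j|\ge d$. We use \eqref{eq:riesz}, the inequality $1-\prod p_j\le\sum(1-p_j)$ for $p_j\in[0,1]$, and \eqref{eq:trace} to obtain
\[
1-|S(z_+)|^2\le\sum_j\frac{4yy_j}{|z_+-\bar z_j|^2}+\int_I\frac{2y\dd\sigma(t)}{|z-t|^2}\le\frac{4y|\im\zeta|}{d^2|\zeta|^2}.
\]
The left side equals $4|\im G_\mu(z_+)||\im\zeta|/|G_\mu(z_+)-\bar\zeta|^2$, and $|\im G_\mu(z_+)|\ge y/L^2$. Hence
\begin{equation}\label{eq:denominator}
|G_\mu(z_+)-\bar\zeta|\ge\frac{d|\zeta|}{L}\ge\frac{d^2}{2L^3}.
\end{equation}
If $z\in\C^-$, the left side of \eqref{eq:denominator} is $|G_\mu(z)-\zeta|$ and we are done.

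If $z\in\C^+$, it remains to bound $u(z)$. By the triangle inequality, the $j$th term of \eqref{eq:riesz} is at most $\log(1+2\min(y,y_j)/d)$. For $y_j\le1$, comparing derivatives gives
\[
\log(1+2y_j/d)\le\frac2d\arctan y_j.
\]
By \eqref{eq:pi} at most one index has $y_j>1$, and its term is at most $\log(2L/d)$. The integral in \eqref{eq:riesz} is at most $\sigma(I)/d$. A second use of \eqref{eq:pi} gives $u(z)\le\pi/d+\log(2L/d)$. Multiplying \eqref{eq:denominator} by $|S(z)|=e^{-u(z)}$ completes the proof.
\end{proof}

\section{Upper bounds on the error in computed inverses}\label{sec:upper}

\subsection{Arbitrary measures}

We allow the approximating measure to be signed, as a truncated expansion may be.

\begin{proposition}\label{prop:upper}
There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$ and $\mu\in\PP$, and let $\nu$ be a signed measure on $I$ that shares $m$ moments with $\mu$ and satisfies $\|\mu-\nu\|\le2$. If $z\in\C\setminus I$ and $G_\nu(z)=\zeta$, then
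\[
\dist(z,Z_\mu(\zeta))<d_m:=\sqrt{\frac\pi m}+\frac{2\log m}{m}.
\]
In particular $E(m)\le d_m$.
\end{proposition}
\begin{proof}
Write $z=J(w)$. The second expansion in \eqref{eq:gen} gives $|G_\mu(z)-\zeta|\le8|w|^{m+1}/(1-|w|)^2$. By Proposition~\ref{prop:residual} and \eqref{eq:J}, every $0<d\le\min\{1,\dist(z,Z_\mu(\zeta))\}$ satisfies
\begin{equation}\label{eq:balance}
d^3e^{-\pi/d}\le\frac{2^9|w|^{m-3}}{(1-|w|)^2}.
\end{equation}
Also $|w|\le1/(1+d)$ by \eqref{eq:J}, so
\[
(m-3)\log(1+d)-\frac\pi d\le5\log\frac1d+11\log2.
\]
At $d=d_m$ the left side is $4\log m+O(1)$ and the right side is $\frac52\log m+O(1)$. Thus $d=d_m$ is impossible for large $m$. When $\nu\in\PP$ we may also exchange $\mu$ and $\nu$, which bounds $D(\mu,\nu)$.
\end{proof}

\begin{proposition}\label{prop:uppertv}
As $\delta\to0$ we have $\Omega(\delta)\le(\pi+o(1))/\log(1/\delta)$.
\end{proposition}
\begin{proof}
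Let $\mu,\nu\in\PP$ with $\|\mu-\nu\|\le\delta\le\frac16$, and let $G_\nu(z)=\zeta$. If $|z|<4$, Proposition~\ref{prop:residual} gives $d^4e^{-\pi/d}\le2500\,\delta$ whenever $0<d\le\min\{1,\dist(z,Z_\mu(\zeta))\}$. This implies the stated bound for $\dist(z,Z_\mu(\zeta))$.

If $|z|\ge4$, equality of the masses gives $|G_\mu(z)-\zeta|\le4\delta/(3|z|^2)$. On the circle $|z'-z|=6\delta$ we have
\[
|G_\mu(z')-G_\mu(z)|=\frac{6\delta}{|zz'|}\Big|\int_I\frac{\dd\mu(x)}{(1-x/z)(1-x/z')}\Big|\ge\frac{3\delta}{2|z|^2},
\]
because $3\le|z'|\le\frac54|z|$ and the integrand has real part at least $\frac13$. By Rouch\'e's theorem, $G_\mu$ takes the value $\zeta$ within $6\delta$ of $z$.
\end{proof}

\subsection{Measures with a bounded number of inverses}

We need two classical facts about $N$-valent functions. Write $M(s,f)=\max_{|w|\le s}|f(w)|$.

\begin{lemma}[{\cite[Theorem 5.1]{Hayman}}]\label{lem:hayman}
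If $f$ is $N$-valent and has no zeros in $\D$, then $M(s,f)\le\big(\frac{1+s}{1-s}\big)^{2N}|f(0)|$ for $0<s<1$.
\end{lemma}

The second is a weak form of Cartwright's growth theorem~\cite{Cartwright,Hayman}. We include a length--area proof because the dependence on $N$ matters.

\begin{lemma}\label{lem:growth}
There is an absolute integer $a\ge1$ such that $M(1-\eps,f)\le\eps^{-aN}M(\eps,f)$ for every $N$-valent $f$ on $\D$ and every $0<\eps\le\frac12$.
\end{lemma}
\begin{proof}
Put $M_0=M(\eps,f)$, $M_1=M(1-\eps,f)$ and $\ell=\log(M_1/M_0)$. Rotate so that $|f(1-\eps)|=M_1$, and define the $1$-Lipschitz function $\varrho(w)=\max\{\eps,\min(|w|,|1-w|)\}$.

For $M_0<\lambda<M_1$, let $p\in(\eps,1-\eps)$ be the least positive number with $|f(p)|=\lambda$. Any circle about $p$ of radius less than $\varrho(p)$ lies in $\D$ and meets $[0,p)$, where $|f|<\lambda$. By the maximum principle it also contains a point where $|f|\ge\lambda$, so it meets the level set $\{|f|=\lambda\}$. This level set therefore has length at least $\varrho(p)$ in the disc $|w-p|<\varrho(p)$, on which $\varrho\le2\varrho(p)$. Hence $\int_{|f|=\lambda}\varrho^{-1}|\mathrm dw|\ge\frac12$.

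Integrate against $\mathrm d\lambda/\lambda$. With $V=\{M_0<|f|<M_1\}$, the coarea formula and the Cauchy--Schwarz inequality give
\[
\frac{\ell^2}4\le\Big(\int_V\frac{|f'|}{|f|\varrho}\dd A\Big)^2\le\int_V\frac{|f'|^2}{|f|^2}\dd A\int_\D\frac{\dd A}{\varrho^2}\le2\pi N\ell\Big(2\pi+4\pi\log\frac2\eps\Big).
\]
Thus $\ell\le aN\log(1/\eps)$ for an absolute $a$.
\end{proof}

\begin{proposition}\label{prop:upperN}
There is an absolute constant $C$ such that $E(m,N)\le CN/m$ for all $N\ge1$ and $m\ge30$.
\end{proposition}
\begin{proof}
Let $\mu,\nu$ be admissible for $E(m,N)$, and put $f=G_\nu\circ J-\zeta$ and $g=G_\mu\circ J-\zeta$. Suppose $f(w_0)=0$ with $w_0\ne0$. By symmetry it suffices to show that $\dist(J(w_0),Z_\mu(\zeta))\le CN/m$.

If $|w_0|<\frac12$, then \eqref{eq:balance} gives $e^{-(\pi+3)/d}\le2^{14-m}$, so the distance is $O(1/m)$. Otherwise put $\delta=1-|w_0|\le\frac12$. The distance is at most $2\delta$ by \eqref{eq:J}. We may therefore assume that $m\delta\ge C_1N$, where $C_1$ is a large absolute constant.

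We first show that $f-g$ is small near $w_0$ relative to the local size of $g$. Let
\[
\chi(t)=\frac{t+w_0}{1+\bar w_0t},\qquad\Delta=\chi(\{|t|\le\tfrac12\}),\qquad H=\max_\Delta\max(|f|,|g|).
\]
For $w=\chi(t)$ we have $1-|t|^2\ge\delta(1-|w|)/|1-\bar w_0w|^2$. Applying Lemma~\ref{lem:growth} to $f\circ\chi$ and $g\circ\chi$ with $\eps=(1-|t|^2)/2$ gives
\[
|f(w)-g(w)|\le2H\Big(\frac{2|1-\bar w_0w|^2}{\delta(1-|w|)}\Big)^{aN},\qquad w\in\D.
\]
Since the measures share $m$ moments, $(f(w)-g(w))\,w^{-m}(1-\bar w_0w)^{-2aN}$ is analytic in $\D$. We apply the maximum principle to it on $|w|\le1-\delta/6$. On $\Delta$ we have $|w|\le1-\delta/3\le(1-\delta/6)^2$ and $|1-\bar w_0w|\le4\delta$. For large $C_1$ it follows that
\[
\max_\Delta|f-g|\le2H\cdot192^{aN}e^{-m\delta/6}\le\tfrac12He^{-m\delta/12}.
\]
In particular $H\le2\max_\Delta|g|$, and so
\begin{equation}\label{eq:small}
|g(w_0)|\le e^{-m\delta/12}\max_\Delta|g|.
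\end{equation}

If $g\circ\chi$ has no zero in $|t|<s$, where $s\le1$, then Lemmas~\ref{lem:growth} and~\ref{lem:hayman} give
\[
\max_\Delta|g|\le(2/s)^{aN}M(s/2,g\circ\chi)\le(18/s)^{aN}|g(w_0)|.
\]
By \eqref{eq:small} this forces $s\le s_0:=18e^{-m\delta/(12aN)}$, and $s_0\le\frac18$ for large $C_1$. Hence $g$ has a zero $w_1=\chi(t_1)$ with $|t_1|\le s_0$. Then $|w_1-w_0|\le4\delta s_0\le\frac14$, so $|w_0w_1|\ge\frac18$ and
\[
|J(w_1)-J(w_0)|\le\tfrac92|w_1-w_0|\le324\,\delta\,e^{-m\delta/(12aN)}\le CN/m.\qedhere
\]
\end{proof}

\section{Lower bounds and optimal rates of convergence}\label{sec:lower}

\subsection{Measures with an omitted value}

Goodman~\cite{Goodman77} studied the typically real function $\pi^{-1}\tan(\pi w/(1+w^2))$. It corresponds to a discrete measure for which \eqref{eq:pi} is an equality with $\sigma=\pi\delta_0$. We add a term that makes the measure smooth and leaves room to perturb it. For $0<\eps\le1$, put $\tau=\pi-2\eps$ and $c_\eps=2/(\pi-\eps)\in[\frac12,1]$, and define
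\begin{equation}\label{eq:family}
h(w)=\frac{\tau w}{1+w^2}+\frac{\eps w}{\sqrt{1+w^2}},\qquad f_\eps=c_\eps\tan h,\qquad\zeta_\eps=\I c_\eps,
\end{equation}
using the principal square root.

\begin{lemma}\label{lem:family}
We have $f_\eps=G_{\mu_\eps}\circ J$ for a smooth square-root measure $\mu_\eps$, and $Z_{\mu_\eps}(\zeta_\eps)=I$. The function $f_\eps-\zeta_\eps$ is smooth on $\overline\D$ and vanishes to infinite order at $\I$. Moreover $\im f_\eps(e^{\I\theta})\ge\frac\eps8\sin\theta$ on $[0,\pi]$.
\end{lemma}
\begin{proof}
The function $f_\eps$ is odd, has real coefficients and satisfies $f_\eps'(0)=2$. Let $|w|\le1$, $\im w>0$ and $w\ne\I$. Then $w/(1+w^2)=1/(2J(w))$ has argument in $[0,\pi]$. The argument of $w/\sqrt{1+w^2}$ is the mean of this argument and $\arg w$, so $\im h(w)>0$. On $[-1,1]$ we have $|h|\le\tau/2+\eps/\sqrt2<\pi/2$. Thus $h$ avoids the poles of the tangent, and $f_\eps$ is analytic on $\overline\D\setminus\{\pm\I\}$. The identity
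\begin{equation}\label{eq:tan}
f_\eps-\zeta_\eps=-2\I c_\eps\frac{e^{2\I h}}{1+e^{2\I h}}
\end{equation}
shows that $f_\eps$ omits $\zeta_\eps$ in $\D$.

Since $|\arg\sqrt{1+w^2}|\le\pi/4$, we have $\im h\ge c|w-\I|^{-1/2}$ near $\I$ for some $c>0$. Each derivative of $h$ grows at most like a power of $|w-\I|^{-1}$. Hence \eqref{eq:tan} and all its derivatives tend to zero at $\I$. The point $-\I$ is symmetric, so $f_\eps\in C^\infty(\overline\D)$ and its coefficients decay faster than every power.

Finally, for $0<\theta<\pi/2$,
\[
\im h(e^{\I\theta})=\frac{\eps\sin(\theta/2)}{\sqrt{2\cos\theta}}\ge\frac\eps3\sin\theta .
\]
For $\beta>0$ we have $\im\tan(\alpha+\I\beta)=\sinh2\beta/(\cos2\alpha+\cosh2\beta)\ge\tanh\beta$. This gives the last assertion, and Lemma~\ref{lem:dictionary} applies.
\end{proof}

Although $\zeta_\eps$ has no inverse, it is approached so rapidly along the imaginary axis that a change in a single coefficient creates one.

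\begin{lemma}\label{lem:perturb}
Let $n\ge3$ be odd, let $y>0$, and put $\Lambda=2e^{ny-\tau/y}$. If $n\Lambda<\eps/8$, there is a smooth square-root measure $\nu$ sharing $n-1$ moments with $\mu_\eps$ such that $\|\nu-\mu_\eps\|\le\Lambda$ and $G_\nu(-\I y)=\zeta_\eps$. In particular $D(\mu_\eps,\nu)\ge y$.
\end{lemma}
\begin{proof}
Choose $t\in(0,1)$ with $J(\I t)=-\I y$. Then $y=\sinh\log(1/t)$, so $1/t\le e^y$. We have $h(\I t)=\I s$ with $s\ge\tau/(2y)$. Hence $\zeta_\eps-f_\eps(\I t)=\I c_\eps(1-\tanh s)$ is imaginary and has modulus at most $2e^{-\tau/y}$. As $n$ is odd, the number
\[
\lambda=\frac{\zeta_\eps-f_\eps(\I t)}{(\I t)^n}
\]
is real, and $|\lambda|\le\Lambda$. The function $f_\eps(w)+\lambda w^n$ equals $\zeta_\eps$ at $\I t$. Since $|\sin n\theta|\le n\sin\theta$ on $[0,\pi]$, it satisfies the hypotheses of Lemma~\ref{lem:dictionary} and so defines $\nu$. Only the coefficient $a_n$ has changed, and the two densities differ by at most $\Lambda/\pi$.
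\end{proof}

\begin{theorem}[Optimal rate from moments]\label{thm:moments}
For all sufficiently large $m$,
\[
\Big|E(m)-\sqrt{\frac\pi m}\Big|\le\frac{2\log m}{m}.
\]
The same holds if the supremum defining $E(m)$ is restricted to smooth square-root measures.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound take $\eps=1/m$, take $n\in\{m+1,m+2\}$ odd, and let $y=\sqrt{\pi/m}-2m^{-1}\log m$. Then
\[
ny=\sqrt{\pi m}-2\log m+o(1),\qquad\tau/y=\sqrt{\pi m}+2\log m+o(1).
\]
Thus $n\Lambda=O(m^{-3})$, and Lemma~\ref{lem:perturb} applies for large $m$.
\end{proof}

\begin{remark}
A method that sees only $\zeta$ and $m$ moments returns the same set for any two measures sharing those moments. Its worst-case error is therefore at least $E(m)/2$. Conversely, for even $m$ the $(m/2)$-point Gauss rule of $\mu$ belongs to $\PP$ and shares $m$ moments with $\mu$. (If $\mu$ has fewer than $m/2$ points of support, take $\mu$ itself.) Inverting its Stieltjes transform is thus optimal up to a factor of two.

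The inverse created in the proof is $J(\I t)$ with $1-t\sim\sqrt{\pi/m}$. So, as $r\to1$, at least $(\pi-o(1))(1-r)^{-2}$ moments are needed in the worst case to distinguish a value with no inverses at all from one with an inverse in the search region $|w|<r$ of~\cite{CO}.
\end{remark}

\begin{theorem}[Optimal modulus of continuity]\label{thm:tv}
We have $\lim_{\delta\to0}\Omega(\delta)\log(1/\delta)=\pi$. The same holds if the supremum is restricted to smooth square-root measures.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:uppertv}. Fix $\eps$, and take $n=3$ and $y=\tau/\log(3/\delta)$ in Lemma~\ref{lem:perturb}. For small $\delta$ we have $\Lambda=\frac23e^{3y}\delta\le\delta$ and $3\Lambda<\eps/8$, so $\Omega(\delta)\ge y$. Let $\delta\to0$ and then $\eps\to0$.
\end{proof}

\subsection{Densities with few local maxima}

Adding a high-degree term usually creates many local maxima. To avoid this, we multiply the \emph{derivative} of the density by a positive oscillating factor.

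\begin{theorem}[Optimal rate for at most $N$ inverses]\label{thm:valence}
There are absolute constants $c,C,m_1>0$ such that, for all $N\ge1$ and $m\ge m_1$,
\[
c\min\Big(\frac Nm,\frac1{\sqrt m}\Big)\le E(m,N)\le C\min\Big(\frac Nm,\frac1{\sqrt m}\Big).
\]
The lower bound is achieved by two smooth square-root measures whose densities have at most $N$ local maxima.
\end{theorem}
\begin{proof}
The upper bound follows from Propositions~\ref{prop:upper} and~\ref{prop:upperN}. For the lower bound, let $n\in\{m+1,m+2\}$ be odd and suppose first that $N\ge2$. Put
\[
K=\min(N-1,\lfloor\sqrt m\rfloor),\qquad\eta=\frac K{128m},
\]
so that $K\eta\le\frac1{128}$. Define $t\in(0,1)$ by $1-t^2=2t\eta$; then $\eta/2\le1-t\le\eta$. For $\lambda\in\{0,\frac18\}$ define $g_\lambda$ by $g_\lambda(0)=0$ and
\[
g_\lambda'(w)=B(w)^K+\lambda w^{n-1}\big(1+w^2B(w)^{2K}\big),\qquad B(w)=\frac{w^2+t^2}{1+t^2w^2}.
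\]
Both functions are odd and analytic on $\overline\D$. Their coefficients are real and agree up to degree $m$.

\emph{The densities.} Since $B$ is a Blaschke product of degree two, $e^{\I\theta}B(e^{\I\theta})^K=e^{\I\psi(\theta)}$, where $\psi$ increases strictly from $0$ to $(2K+1)\pi$ on $[0,\pi]$. Using $1+e^{2\I\psi}=2e^{\I\psi}\cos\psi$, we find
\begin{equation}\label{eq:shape}
\frac{\mathrm d}{\mathrm d\theta}\im g_\lambda(e^{\I\theta})=\cos\psi\,\big(1+2\lambda\cos(n\theta+\psi)\big).
\end{equation}
The second factor is positive, so $\im g_\lambda(e^{\I\theta})$ has exactly $K+1$ local maxima on $[0,\pi]$.

To check positivity, let $w=e^{\I\theta}$ with $0\le\theta<\pi/2$. Then $|1+t^2w^2|\ge2t\cos\theta$, and so
\[
|B-1|=\frac{(1-t^2)|w^2-1|}{|1+t^2w^2|}\le2\eta\tan\theta,\qquad|B^K-1|\le\min(2,2K\eta\tan\theta)\le2\sqrt{K\eta\tan\theta}.
\]
The increasing function $\sqrt{\tan\theta}$ has mean $\sqrt2$ on $[0,\pi/2]$. The integral of $|B^K-1|$ over $[0,\theta]$ is therefore at most $2\sqrt{2K\eta}\,\theta\le\theta/4$. Since \eqref{eq:shape} is at least $\cos\theta-|B^K-1|-\frac14$, we obtain
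\[
\im g_\lambda(e^{\I\theta})\ge\sin\theta-\theta/2\ge(1-\pi/4)\sin\theta.
\]
By Lemma~\ref{lem:dictionary}, $2t^{-2K}g_\lambda=G_{\nu_\lambda}\circ J$ for smooth square-root measures $\nu_0$ and $\nu_{1/8}$. They share $m$ moments and their densities have $K+1\le N$ local maxima. Their transforms are $N$-valent by Theorem~\ref{thm:CO}.

\emph{The inverses.} Integration along the imaginary axis gives
\[
|g_{1/8}(\I t)-g_0(\I t)|=\frac18\int_0^ts^{n-1}\big(1-s^2B(\I s)^{2K}\big)\dd s,
\]
where the integrand is non-negative. For $t-\eta/4\le s\le t$ we have $0\le B(\I s)\le(t^2-s^2)/(1-t^2)\le\frac14$. We also have $s\ge1-5\eta/4\ge e^{-2\eta}$, so $s^{n-1}\ge e^{-4m\eta}\ge2^{-K}$. Hence
\[
|g_{1/8}(\I t)-g_0(\I t)|\ge\frac18\cdot\frac\eta4\cdot\frac{15}{16}\,2^{-K}>\frac\eta{40}\,2^{-K}.
\]
On the disc $V=\{|w-\I t|<\eta/40\}\subset\D\setminus\{0\}$ we have $|B|\le1/(40t)\le\frac12$, and so $|g_0(w)-g_0(\I t)|\le\frac\eta{40}2^{-K}$. Thus $g_0$ omits the value $g_{1/8}(\I t)$ on $V$.

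Put $z_0=J(\I t)$ and $\zeta=G_{\nu_{1/8}}(z_0)$. We have shown that $J(V)$ is disjoint from $Z_{\nu_0}(\zeta)$. Since $|J'(\I t)|\ge1$, Koebe's quarter theorem shows that $J(V)$ contains the disc of radius $\eta/160$ about $z_0$. Therefore $D(\nu_0,\nu_{1/8})\ge\eta/160$. This proves the bound, because $K\ge\frac12\min(N,\sqrt m)$.

\emph{The case $N=1$.} Take $g_\lambda=w+\lambda\big(w^n/n+w^{n+2}/(n+2)\big)$. Then \eqref{eq:shape} holds with $\psi=\theta$. As before, the functions $2g_\lambda$ define smooth square-root measures sharing $m$ moments, now with one local maximum. At $w_0=(1-1/n)e^{\I\pi/4}$ the number $w_0^2$ is imaginary, so
\[
|g_{1/8}(w_0)-w_0|\ge\frac{|w_0|^n}{8n}\ge\frac1{32n},\qquad|J'(w_0)|\ge\frac12.
\]
Koebe's theorem on the disc $|w-w_0|<1/(32n)$ gives $D(\nu_0,\nu_{1/8})\ge1/(256n)$.
\end{proof}

\subsection{Spurious inverses of orthogonal polynomial expansions}

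The examples above depend on $m$. We now show that the rate $m^{-1/2}$ occurs for a single measure. If $G_\mu\circ J=\sum a_nw^n$, let $\mu^{(m)}$ be the $m$-term Chebyshev truncation of $\mu$, which has density $\pi^{-1}\sqrt{1-x^2}\sum_{n\le m}a_nU_{n-1}(x)$. For a smooth square-root measure, $\mu^{(m)}\in\PP$ for large $m$, and $\|\mu-\mu^{(m)}\|$ decays faster than every power of $m$.

\begin{theorem}[Spurious inverses]\label{thm:spurious}
For each $0<b<\sqrt\pi$ there are a smooth square-root measure $\mu$ and $\zeta\in\C$ with the following properties. The equation $G_\mu(z)=\zeta$ has no solution, but for infinitely many $m$ the equation $G_{\mu^{(m)}}(z)=\zeta$ has a solution with $\dist(z,I)>b/\sqrt m$. No such pair exists for $b>\sqrt\pi$.
\end{theorem}
\begin{proof}
The last sentence follows from Proposition~\ref{prop:upper}. For the rest, choose $\eps$ in \eqref{eq:family} and $b'$ with $b<b'<\sqrt\tau$. Write $\mu=\mu_\eps$, $\zeta=\zeta_\eps$, $f=f_\eps=\sum a_nw^n$ and $P_m=\sum_{n\le m}a_nw^n=G_{\mu^{(m)}}\circ J$. Suppose that the conclusion fails. We show that $a_m$ then decays too quickly.

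Let $Q$ be the rectangle $b'<\re s<3$, $|\im s|<1$, and put $w_m(s)=\I e^{-s/\sqrt m}$. Then $J(w_m(s))=-\I\sinh(s/\sqrt m)$. For large $m$ this point is at distance greater than $b/\sqrt m$ from $I$ for all $s\in Q$, so $P_m(w_m(s))\ne\zeta$. With $A_0=|\zeta|+\sum|a_n|$, the functions
\[
v_m(s)=\frac1{\sqrt m}\log\frac{A_0}{|P_m(w_m(s))-\zeta|}
\]
are therefore non-negative and harmonic on $Q$.

Uniformly on $Q$ we have $2\I h(w_m(s))=-\tau\sqrt m/s+O(m^{1/4})$. Using \eqref{eq:tan}, we obtain
\[
|f(w_m(s))-\zeta|=e^{-\sqrt m\,(\tau\re(1/s)+o(1))},\qquad|(f-P_m)(w_m(s))|\le A_0e^{-\sqrt m\,\re s}.
\]
On the non-empty open part of $Q$ where $|s|^2>\tau$, the first quantity dominates the second, so $v_m\to\tau\re(1/s)$ there. By Harnack's inequality $(v_m)$ is locally bounded on $Q$. Every subsequential limit is harmonic and agrees with $\tau\re(1/s)$ on an open set. Hence $v_m\to\tau\re(1/s)$ locally uniformly on all of $Q$.

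Fix a real $s\in(b',\sqrt\tau)$. Note that $w_m(s)=w_{m-1}(s_m)$ with $s_m=s\sqrt{(m-1)/m}\to s$. Evaluating $a_mw^m=(P_m-\zeta)-(P_{m-1}-\zeta)$ at this point gives
\[
|a_m|\le e^{-\sqrt m\,(\tau/s-s+o(1))}.
\]
Thus $a_m=O(e^{-\gamma\sqrt m})$ for some $\gamma>0$.

The rest is the standard quasi-analyticity argument for this rate of decay, compare~\cite{Carleson}. Since $n^ke^{-\gamma\sqrt n/2}\le(2k)!\,(2/\gamma)^{2k}$, there is $A$ with $\max_{\overline\D}|f^{(k)}|\le A^{k+1}k!^2$ for all $k$. By Lemma~\ref{lem:family}, $f-\zeta$ vanishes to infinite order at $\I$. Taylor's theorem gives $|f(w)-\zeta|\le A(Ak|w-\I|)^k$ for every $k\ge1$. Taking $k=\lfloor1/(eA|w-\I|)\rfloor$, we get
\[
|f(w)-\zeta|\le A\exp\Big(1-\frac1{eA|w-\I|}\Big)
\]
for $w\in\overline\D$ near $\I$. On the unit circle, however, $\im h=O(|w-\I|^{-1/2})$ near $\I$. There \eqref{eq:tan} gives $|f(w)-\zeta|\ge c_\eps\exp(-C|w-\I|^{-1/2})$, which is a contradiction as $w\to\I$.
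\end{proof}

\begin{remark}
Lemma~5.4 of~\cite{CO} asserts that the truncated and exact equations eventually have the same number of solutions. Its proof, by Hurwitz's theorem, gives this on any relatively compact domain in the complement of the support with no solution on its boundary. Theorem~\ref{thm:spurious} shows that some such restriction is necessary, even for smooth square-root measures.
\end{remark}

\section{Conclusion}

In the worst case over probability measures on $[-1,1]$, and in the distance $D$, the inverses of the Stieltjes transform are determined by $m$ moments to within $(1+o(1))\sqrt{\pi/m}$ and no better. Assuming that the density is smooth with square-root edges, without quantitative bounds, does not improve this. A bound of $N$ on the number of inverses, such as the one supplied by~\cite{CO}, improves the rate to order $N/m$ when $N\le\sqrt m$, and that order is also optimal.

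We have not determined the exact constant in Theorem~\ref{thm:valence}, or closed the factor of two between $E(m)$ and the lower bound for an arbitrary method. It would also be useful to find the constant that replaces $\pi$ when the support is known to lie in a given union of intervals.

\end{document}
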